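# Near-Optimal Private Signals in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a nearly optimal differentially private signal can be generated efficiently for any Bayesian decision problem. Fix the number of actions, the privacy budget $\varepsilon$ and a tolerance $\delta$. For arbitrary priors and bounded payoffs, both given as black boxes, one mechanism is exactly $\varepsilon$-private, comes within $\delta$ of the best $\varepsilon$-private signal, and runs in time polynomial in the number of records. The result extends to arbitrary privacy graphs, to approximate, Rényi and Gaussian privacy, and to Bayesian persuasion. With polynomially many actions, quasi-polynomial time is necessary and sufficient under pure privacy. For binary records, the signal can be placed on the Blackwell frontier.

## 1 Introduction

Data are published so that someone can act on them. A provider who must protect the individuals in a database therefore has to choose, among the signals that meet a privacy standard, one that supports good decisions. This paper asks whether that choice can be made efficiently when nothing special is known about the decision problem.

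Xu and Zhao (2025) describe the candidates. For a privacy constraint given by a graph on databases, they identify the posteriors that occur on the Blackwell frontier and show how to enumerate them (see also Kifer and Lin 2010). They observe that the candidates multiply rapidly, and leave open which of them is optimal in a given decision problem. Both the choice of a privacy budget (Abowd and Schmutte 2019) and privacy-constrained information design depend on the answer.

Existing answers rely on special structure. Geometric noise is optimal for counts in monotone problems (Ghosh et al. 2012; Schmutte and Yoder 2022), but no such universal answer exists for sums or histograms (Brenner and Nissim 2014). Pan et al. (2024) compute optimal private persuasion schemes under a homogeneity condition that collapses the state space. Chen et al. (2026) give efficient, nearly Bayes-optimal private estimators for Gaussian means and linear regression. For a general problem, the only method we know of is to solve

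$$
\max_{x_\theta\in\Delta(A)}\ \sum_{\theta,a}\mu_0(\theta)u(\theta,a)x_\theta(a)\quad\text{subject to}\quad x_\theta(a)\le e^{\varepsilon}x_{\theta'}(a)\ \text{ for all } a \text{ and all neighbors }\theta,\theta'. \tag{1}
$$

With $K$ binary records, this program has $2^K|A|$ variables.

The provider, however, needs only one draw from $x_\theta$ at the database she holds. The difficulty is that her computation must be consistent with the one she would have made at every neighboring database, including databases of prior probability zero.

Our first result is that this can be done in polynomial time, with an arbitrarily small payoff loss and no increase in $\varepsilon$ (Theorem 1). On a general graph, the time is polynomial in the maximum degree and independent of the number of states. The result covers convex pairwise privacy standards and persuasion (Corollary 1). Our second result allows many actions. There is a nearly optimal signal whose distribution at a database depends only on priors and payoffs within polylogarithmic distance of it (Theorem 2).

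For binary records, publishing one more number moves either signal to the Blackwell frontier (Proposition 1). This answers the question of Xu and Zhao up to the tolerance $\delta$. Finally, the exponent of the running time must grow with $1/\varepsilon$, $1/\delta$ and the number of actions (Theorem 3).

Dughmi and Xu (2016) showed that, without privacy, a nearly optimal persuasion scheme can be sampled without being written down. The closest work in privacy constructs local Lipschitz filters and wrappers for black-box functions (Jha and Raskhodnikova 2013; Lange et al. 2025; Linder et al. 2025). Their accuracy is measured by the sensitivity of the function or its distance from being Lipschitz. Our benchmark is the value of (1). Our lower bound adapts their use of hidden points.

Theorem 1 is a local computation algorithm in the sense of Rubinfeld et al. (2011). It combines sampled primal–dual updates (Grigoriadis and Khachiyan 1995; Clarkson et al. 2012) with recursive simulation of neighbors, which Parnas and Ron (2007) and Kapralov et al. (2020) used for vertex cover and matching. Its key ingredients are an exactly proportional sampler with bounded branching and a local repair that restores exact privacy. The iteration behind Theorem 2 is in the spirit of Awerbuch and Khandekar (2009).

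## 2 Private Decision Problems

*Database.* The database $\theta$ lies in a finite set $\Theta$ and has prior $\mu_0$, which need not be interior. An undirected graph $\mathbf G$ on $\Theta$ joins the pairs that must be hard to distinguish. Its degrees are at most $D$, where $D\ge2$.

*Decisions.* There is a set $A$ of $m\ge2$ actions and a payoff $u:\Theta\times A\to[0,1]$. A *rule* $x=(x_\theta)\in\Delta(A)^\Theta$ is a signal that recommends an action. Following it yields

$$U(x):=\sum_{\theta,a}\mu_0(\theta)u(\theta,a)x_\theta(a).$$

*Privacy.* For $\varepsilon>0$, let $\mathcal P_\varepsilon:=\{(p,p')\in\Delta(A)^2: e^{-\varepsilon}p'\le p\le e^{\varepsilon}p'\}$.

**Definition 1.** A *privacy standard* is a closed convex set $\mathcal P\subseteq\Delta(A)^2$ that is symmetric in its two arguments. A rule is *$\mathcal P$-private* if $(x_\theta,x_{\theta'})\in\mathcal P$ for every edge $\{\theta,\theta'\}$. It is *$\varepsilon$-private* if it is $\mathcal P_\varepsilon$-private.

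Thus $\varepsilon$-privacy is the graph-based inferential privacy of Xu and Zhao (2025). Approximate, Rényi and Gaussian differential privacy with positive parameters are also privacy standards, and each contains some $\mathcal P_\varepsilon$.

Let $V$ be the maximum of $U$ over $\mathcal P$-private rules. All the standards just named are preserved by garbling. For them, $V$ is therefore the best payoff obtainable from any private signal, whatever its set of realizations.

### 2.1 Mechanisms

**Definition 2.** A *mechanism* is a randomized algorithm that receives $\theta$ and outputs an action. At any state $\theta'$, it may query the list of neighbors, the vector $u(\theta',\cdot)$, and the number $c\mu_0(\theta')$, where $c>0$ is an unknown constant. Its output distributions form a rule $x$. The mechanism is private if $x$ is, and *$\delta$-optimal* if $U(x)\ge V-\delta$.

No normalizing constant is needed, so priors such as Markov random fields are allowed. Running time counts queries, operations on real numbers, uniform random draws, and Euclidean projections onto $\mathcal P$. A projection is a convex program in $2m$ variables. For $\mathcal P_\varepsilon$ it takes $2^{O(m)}$ arithmetic operations, which does not affect Theorem 1. Theorem 2 uses no projections. All time bounds hold for every input and every outcome of the random draws.

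### 2.2 Notation

Throughout, $\delta\in(0,1)$ and $\hat\varepsilon:=\min\{\varepsilon,1\}$. The uniform distribution on $A$ is denoted by $o$, as is the rule that always uses it. Norms are Euclidean. We write $d$ for the graph distance and $B(\theta,r)$ for the closed ball, so that $|B(\theta,r)|\le D^{r+1}$. The distance to the empty set is infinite.

## 3 Near-Optimal Signals

### 3.1 Optimal Signals and Recursive Sampling

**Theorem 1.** *Let $\mathcal P\supseteq\mathcal P_\varepsilon$ be a privacy standard. There is a mechanism that, for every graph of maximum degree at most $D$, every prior and every payoff, is $\mathcal P$-private and $\delta$-optimal, and runs in time*

$$D^{O((m/(\hat\varepsilon\delta))^4)}.$$

We define a random sequence of rules $x^0,\dots,x^T$ on all of $\Theta$. The mechanism evaluates only the entries it needs. Set

$$\sigma:=\frac{\tanh(\varepsilon/2)}{m},\quad r:=\Big\lceil\frac{8}{\sigma\delta}\Big\rceil,\quad \tau:=\frac1r,\quad \alpha:=\frac\tau5,\quad \eta:=\alpha^2,\quad T:=\lceil200r^4\ln D\rceil.$$

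Note that $r\ge16$. For an edge $e=\{\theta,\theta'\}$, define

$$g_e(x):=\operatorname{dist}\big((x_\theta,x_{\theta'}),\mathcal P\big)-\tau,\qquad B_e:=B(\theta,r)\cup B(\theta',r).$$

The function $g_e$ is convex. Since $\mathcal P$ contains the diagonal, $|g_e|\le1$ on rules. Let $\partial g_e(x)$ be the unit vector pointing to $(x_\theta,x_{\theta'})$ from its projection onto $\mathcal P$, or zero if the pair is in $\mathcal P$. This is a subgradient of $g_e$, and $\partial_\theta g_e(x)$ denotes its $\theta$-block.

The *items* of a state $\theta$ are its incident edges and its own payoff item $*$, for which $g_*:=0$. Items carry weights

$$y^0_*:=\mu_0(\theta),\qquad y_e^0:=D^{-(r+2)}\mu_0(B_e),\qquad y_i^{t+1}:=y_i^t\big(1+\eta g_i(x^t)\big). \tag{2}$$

In each round, every state samples an item in proportion to its weight and takes a small step to improve that item. Computing all the weights would require consulting all neighbors in every round, at a cost of about $D^T$. Algorithm 1 samples from the weights without computing them.

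> **Algorithm 1.** Whenever an entry $x^t_\theta$ is needed, it is obtained from $\mathrm{State}(\theta,t)$. Values of State are stored and reused. Every call to Draw uses fresh randomness.
>
> **State$(\theta,0)$.** Return $o$.
>
> **State$(\theta,t+1)$.** Call $\mathrm{Draw}(\theta,t)$. Set $\xi:=u(\theta,\cdot)$ if it returns $*$, set $\xi:=-\partial_\theta g_e(x^t)$ if it returns an edge $e$, and set $\xi:=0$ if it fails. Return the projection of $x_\theta^t+\alpha\xi$ onto $\Delta(A)$.
>
> **Draw$(\theta,0)$.** Return an item $i$ of $\theta$ with probability proportional to $y_i^0$. Fail if all these weights are zero.
>
> **Draw$(\theta,t+1)$.** Make up to two attempts. An attempt calls $\mathrm{Draw}(\theta,t)$ and, if it obtains an item $i$, accepts it with probability $(1+\eta g_i(x^t))/(1+\eta)$. Return the first accepted item, and fail if there is none.

Two attempts keep the failure probability below one half in every round, and they leave the relative probabilities of the items exact. Let $w_\theta^t$ be the total weight of the items of $\theta$.

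**Lemma 1.** *Suppose $w_\theta^0>0$. There are numbers $W^t_\theta>0$, determined by $x^0,\dots,x^{t-1}$, such that a fresh call to $\mathrm{Draw}(\theta,t)$ returns each item $i$ with probability $y_i^t/W_\theta^t$. They satisfy*

$$W_\theta^0=w_\theta^0,\qquad W_\theta^t\le2w_\theta^t,\qquad W_\theta^{t+1}\le(1+\eta)W_\theta^t.$$

Call an edge *bad* for a rule $x$ if $g_e(x)>\tau$. Let $\bar x:=T^{-1}\sum_{t<T}x^t$. An edge that is bad for $\bar x$ has gained weight exponentially in $T$, while the expected total weight grows at most linearly. Hence little prior mass lies near bad edges.

**Lemma 2.** *We have $\mathbb E\,U(\bar x)\ge V-2\tau/\sigma$ and $\mathbb E\sum_{e\text{ bad for }\bar x}\mu_0(B_e)\le\tau$.*

Privacy must hold on every edge, so we fade the rule to $o$ near bad edges. Given a rule $x$, let $S$ be the set of endpoints of its bad edges. Put

$$\phi(\theta):=\min\Big\{1,\frac{d(\theta,S)}r\Big\},\quad z_\theta:=\phi(\theta)x_\theta+(1-\phi(\theta))o,\quad \hat x:=(1-\lambda)z+\lambda o,\quad\lambda:=\frac{3\tau}{\sigma}. \tag{3}$$

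**Lemma 3.** *For every rule $x$, the rule $\hat x$ is $\mathcal P$-private, and $U(\hat x)\ge U(x)-\lambda-\sum_{e\text{ bad for }x}\mu_0(B_e)$.*

The mechanism of Theorem 1 applies (3) to $\bar x$ and draws an action from $\hat x_\theta$.

### 3.2 Many Actions and Envelopes

The exponent in Theorem 1 is polynomial in $m$. This excludes problems such as estimating a statistic that takes $K$ values. A different construction covers them.

**Theorem 2.** *Let $\mathcal P=\mathcal P_\varepsilon$. There is a universal constant $C$ such that, with*

$$L:=\Big(\frac{\ln(Dm)}{\hat\varepsilon\delta}\Big)^{C},$$

*every decision problem has an $\varepsilon$-private rule $\hat x$ with $U(\hat x)\ge V-\delta$ whose entry $\hat x_\theta$ is computed deterministically, in time $mD^{O(L)}$, from queries in $B(\theta,L)$.*

For this subsection and its proofs, reset the parameters to

$$\tau:=\frac{\delta(1-e^{-\varepsilon})}{10},\quad R:=\Big\lceil\frac{\ln(m/\tau)}\varepsilon\Big\rceil,\quad R':=\Big\lceil\frac R\tau\Big\rceil,\quad k:=\Big\lceil\frac1\tau\ln\frac{D^{2R+R'+2}}{\tau}\Big\rceil.$$

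The *envelope mass* of a rule at a state $v$ is

$$M_v(x):=\sum_a\ \max_{\theta\in B(v,R)}e^{-\varepsilon d(v,\theta)}x_\theta(a).$$

It equals one for $\varepsilon$-private rules. Conversely, envelope masses of $1+O(\tau)$ suffice to recover exact privacy, and $\tau$ does not depend on $m$. We therefore penalize a smooth upper bound on $M_v$:

$$N_{v,a}(x):=\Big(\sum_{\theta\in B(v,R)}\big(e^{-\varepsilon d(v,\theta)}x_\theta(a)\big)^k\Big)^{1/k},\qquad F_v:=\sum_aN_{v,a},$$

$$\Phi(x):=\sum_{\theta,a}\mu_0(\theta)(1-u(\theta,a))x_\theta(a)+e^{-\tau k}\sum_v\mu_0\big(B(v,R+R')\big)F_v(x)^k. \tag{4}$$

**Lemma 4.** *(i) If $x$ is $\varepsilon$-private, then $\Phi(x)\le1-U(x)+\tau$.*

*(ii) For every rule $x$ there is an $\varepsilon$-private rule $\hat x$ with $U(\hat x)\ge1-\Phi(x)-\delta/2$. The entry $\hat x_v$ is an explicit function of the entries of $x$ in $B(v,3R+R')$.*

Dividing an envelope by its mass can double the privacy budget, as in McSherry and Talwar (2007) and Borgs et al. (2018). Part (ii) avoids this by scaling the envelope by a constant and filling the remainder with $o$.

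It remains to minimize $\Phi$ locally. Set

$$\gamma:=\Big(\frac{\tau}{1200k^2\ln(3m)}\Big)^4,\qquad\alpha:=\frac\gamma{200k^2},\qquad T:=\Big\lceil\frac1{\alpha\gamma}\Big\rceil.$$

At a strictly positive rule $x$, define

$$w_\theta:=\sum_ax_\theta(a)\,\partial_{\theta,a}\Phi(x),\quad q_\theta(a):=\frac{\partial_{\theta,a}\Phi(x)}{w_\theta},\quad h_\theta(a):=\min\{q_\theta(a),2\},\quad \bar h_\theta:=\langle h_\theta,x_\theta\rangle,$$

with $q_\theta\equiv1$ if $w_\theta=0$. Starting from $x^0:=o$, iterate

$$x^+:=x+\alpha\xi,\qquad \xi_\theta(a):=x_\theta(a)\big(\bar h_\theta-h_\theta(a)\big)+\gamma\big(1/m-x_\theta(a)\big). \tag{5}$$

**Lemma 5.** *The iterates of (5) are strictly positive rules. Their average $\bar x:=T^{-1}\sum_{t<T}x^t$ satisfies $\Phi(\bar x)\le\Phi(x^*)+\tau$ for every rule $x^*$.*

### 3.3 Persuasion

Now let the provider have her own payoff $u_S:\Theta\times A\to[0,1]$, which she can also query, with expectation $U_S(x)$. The receiver's best gain from disobeying a rule is

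$$\operatorname{Reg}(x):=\max_{\psi:A\to A}\sum_{\theta,a}\mu_0(\theta)x_\theta(a)\big(u(\theta,\psi(a))-u(\theta,a)\big)\ge0.$$

Let $V_S$ be the maximum of $U_S$ over $\mathcal P$-private rules with $\operatorname{Reg}(x)=0$. This is the value of persuasion (Kamenica and Gentzkow 2011) under the privacy constraint.

**Corollary 1.** *Suppose that $\mathcal P\supseteq\mathcal P_\varepsilon$ and that independent samples from $\mu_0$ are available. There is a $\mathcal P$-private mechanism, running in time $D^{O((m/(\hat\varepsilon\delta^2))^4)}$, whose rule satisfies $U_S(x)\ge V_S-\delta$ and $\operatorname{Reg}(x)\le\delta$.*

For one receiver with a fixed action set, this removes the homogeneity condition of Pan et al. (2024), at the cost of $\delta$ in payoff and in obedience.

## 4 Differential Privacy

Let $\Theta=\prod_{j=1}^K\Theta^{(j)}$ with $2\le|\Theta^{(j)}|\le b$, and join two databases when they differ in one record. Then $\varepsilon$-privacy is differential privacy (Dwork et al. 2006), and we may take $D=Kb$.

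**Corollary 2.** *Fix $\varepsilon$ and $\delta$. An $\varepsilon$-differentially private, $\delta$-optimal signal can be generated in time $(Kb)^{O(1)}$ when $m$ is fixed, and in time $\exp\big((\ln(Kbm))^{O(1)}\big)$ for every $m$.*

The payoff of this signal lies in $[V-\delta,V]$. Running the mechanism on $O(\delta^{-2})$ samples from $\mu_0$ therefore estimates $V$ within $2\delta$ with probability $0.99$. So the trade-off between privacy and optimal payoff can be traced in the same time.

### 4.1 Binary Case

When $\Theta=\{0,1\}^K$, the graph is bipartite, with sides given by the parity $\chi(\theta)\in\{0,1\}$ of the number of ones. A private rule can then be refined to the frontier in one step. The construction combines the auxiliary variable of slice sampling (Neal 2003) with rounding at a random threshold.

**Proposition 1.** *Let $\mathbf G$ be connected and bipartite, with sides indicated by $\chi$. Let $\mu_0$ be interior, and let $x$ be $\varepsilon$-private. Draw $a\sim x_\theta$ and an independent $\zeta$ uniform on $(0,1)$, and publish $a$ together with*

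$$s:=\Big(\varepsilon^{-1}\ln\big(\zeta x_\theta(a)\big)+\chi(\theta)\Big)\bmod 2.$$

*The signal $(a,s)$ is $\varepsilon$-private, Blackwell-dominates $x$, and is Blackwell-undominated among $\varepsilon$-private signals.*

Both of our mechanisms compute $\hat x_\theta$ explicitly, so the refinement takes constant extra time. For Theorem 1, it is applied to the realized rule $\hat x$. The randomness of Algorithm 1 is then regarded as a public table, independent of $\theta$, of which the mechanism reads polynomially many entries. Thus a $\delta$-optimal point of the frontier can be generated without enumerating extreme posteriors.

### 4.2 Lower Bound

**Theorem 3.** *Let $\Theta=\{0,1\}^K$ and $\delta\le1/4$, with $K$ even and $K\ge100\,\varepsilon^{-1}\ln(m/\delta)$. Suppose that*

$$\rho:=\Big\lfloor\varepsilon^{-1}\ln\frac{\max\{m,1/\delta\}}9\Big\rfloor\ge1.$$

*A mechanism that is $\varepsilon$-private and $\delta$-optimal for every decision problem with $m$ actions makes at least $\frac1{2m}\binom{K/2}{\rho}$ queries in the worst case. This holds even if a sample from $\mu_0$ is allowed as a query.*

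For fixed $m$, $\varepsilon$ and $\delta$, the bound is $\Omega(K^\rho)$. No polynomial of fixed degree can therefore replace the bound in Theorem 1. For $m=K$ and fixed $\varepsilon,\delta$, the bound is $\exp(\Omega(\ln^2K))$, so quasi-polynomial time in Theorem 2 is unavoidable.

## 5 Discussion and Future Work

A nearly optimal private signal can be generated from local information about the prior and the payoff, without symmetry, independence or monotonicity. Under pure privacy, with fixed budget and tolerance, the cost is polynomial for a fixed action set and quasi-polynomial for polynomially many actions.

The exponents are large, and the mechanisms are not practical as they stand. Our upper bounds have exponents polynomial in $1/\delta$, while the lower bound is logarithmic in $1/\delta$. We do not know which dependence is correct. We also do not know whether one mechanism achieves time $K^{\operatorname{poly}(\ln m)}$ for every $m$.

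Privacy holds at every database, but the payoff guarantee is additive and is taken in expectation under the prior. Worst-case payoffs and multiplicative approximation of very small losses are not addressed here.

## Appendix A: Proofs

### Proof of Theorem 1

Give each pair $(\theta,t)$ its own independent random string. This string drives the call to $\mathrm{Draw}(\theta,t)$ made by $\mathrm{State}(\theta,t+1)$, including its nested calls to Draw. This defines $x^t$ on all of $\Theta$, without reference to the true database. Storing the values of State amounts to revealing each string when it is first needed.

*Proof of Lemma 1.* Drop the subscript $\theta$ and argue by induction. The case $t=0$ is immediate. One attempt in $\mathrm{Draw}(\theta,t+1)$ accepts $i$ with probability $y_i^{t+1}/((1+\eta)W^t)$. It therefore succeeds with probability

$$p:=\frac{w^{t+1}}{(1+\eta)W^t}\ge\frac{1-\eta}{2(1+\eta)}\ge\frac13.$$

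Given $x^0,\dots,x^t$, the two attempts are independent. So $i$ is returned with probability $y_i^{t+1}/W^{t+1}$, where

$$W^{t+1}:=\frac{(1+\eta)W^t}{2-p}\le(1+\eta)W^t.$$

Finally, $w^{t+1}/W^{t+1}=p(2-p)\ge5/9>1/2$. ∎

*Proof of Lemma 2.* Let $x^*$ be an optimal $\mathcal P$-private rule. Set $W_\theta^t:=0$ when $w_\theta^0=0$, and define

$$Y_t:=\sum_ey_e^t,\qquad\Psi_t:=\sum_\theta W_\theta^t\|x_\theta^t-x_\theta^*\|^2.$$

Each state lies in $B_e$ for at most $D^{r+2}$ edges, so $Y_0\le1$. Also $\sum_\theta w_\theta^t=1+2Y_t$ and $\|o-x^*_\theta\|\le1$, so $\Psi_0\le3$.

Let $\xi_\theta$ be the step used to obtain $x_\theta^{t+1}$, and let $\mathbb E_t$ denote expectation given $x^0,\dots,x^t$. Lemma 1 gives

$$W_\theta^t\,\mathbb E_t\xi_\theta=\mu_0(\theta)u(\theta,\cdot)-\sum_{e\ni\theta}y_e^t\,\partial_\theta g_e(x^t),\qquad\sum_\theta W_\theta^t\,\mathbb E_t\|\xi_\theta\|^2\le m+2Y_t.$$

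Since $g_e(x^*)=-\tau$, convexity gives $\langle\partial g_e(x^t),x^t-x^*\rangle\ge g_e(x^t)+\tau$. By (2), $\sum_ey_e^tg_e(x^t)=(Y_{t+1}-Y_t)/\eta$. Hence

$$\sum_\theta W_\theta^t\,\mathbb E_t\langle\xi_\theta,x_\theta^t-x_\theta^*\rangle\le U(x^t)-V-\frac{Y_{t+1}-Y_t}\eta-\tau Y_t.$$

Projection onto $\Delta(A)$ does not increase the distance to $x^*_\theta$. Squared distances in $\Delta(A)$ are at most $2$, so replacing $W^t$ by $W^{t+1}$ adds at most $2\eta\sum_\theta W_\theta^t\le4\eta(1+2Y_t)$. Therefore

$$\mathbb E_t\Psi_{t+1}\le\Psi_t+2\alpha\Big(U(x^t)-V-\frac{Y_{t+1}-Y_t}\eta-\tau Y_t\Big)+\alpha^2(m+2Y_t)+4\eta(1+2Y_t).$$

Because $\eta=\alpha^2$ and $\tau=5\alpha$, the terms $-2\alpha\tau Y_t$, $2\alpha^2Y_t$ and $8\eta Y_t$ cancel. Sum over $t<T$, and use $\Psi_T\ge0$ and $\Psi_0+2Y_0/\alpha\le3/\alpha$:

$$0\le\frac2\alpha\,\mathbb EY_T\le\frac3\alpha+2\alpha T\big(\mathbb EU(\bar x)-V\big)+\alpha^2(m+4)T. \tag{6}$$

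Put $Q:=\eta T\ge8r^2\ln D$. By (6) and $\sigma\le1/m$,

$$V-\mathbb EU(\bar x)\le\frac{3}{2Q}+\frac{\alpha(m+4)}2\le\frac{2\tau}\sigma.$$

This is the first claim. Since $U\le1$ and $\alpha(m+4)\le2$, inequality (6) also gives $\mathbb EY_T\le2+2Q$.

Suppose $e$ is bad for $\bar x$. By convexity, $\sum_{t<T}g_e(x^t)>\tau T$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get

$$y_e^T\ge y_e^0e^{\eta T(\tau-\eta)}\ge y_e^0e^{Q/(2r)}.$$

Since $1+Q\le4re^{Q/(4r)}$ and $r\ge16$,

$$\mathbb E\sum_{e\text{ bad}}\mu_0(B_e)\le D^{r+2}(2+2Q)e^{-Q/(2r)}\le8rD^{r+2}e^{-Q/(4r)}\le8rD^{2-r}\le\tau.\qquad∎$$

*Proof of Lemma 3.* Fix an edge $\{\theta,\theta'\}$ and let $Z:=(z_\theta,z_{\theta'})$. If the edge is bad, then $Z=(o,o)\in\mathcal P$. Otherwise $(x_\theta,x_{\theta'})$ is within $2\tau$ of $\mathcal P$. By convexity, so is $\phi(\theta)(x_\theta,x_{\theta'})+(1-\phi(\theta))(o,o)$. This pair differs from $Z$ by at most $|\phi(\theta)-\phi(\theta')|\,\|x_{\theta'}-o\|\le\tau$.

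In both cases there is $P\in\mathcal P$ with $\|Z-P\|\le3\tau$. Write

$$(\hat x_\theta,\hat x_{\theta'})=(1-\lambda)P+\lambda\Big[(o,o)+\frac{1-\lambda}\lambda(Z-P)\Big].$$

Each block of the bracket sums to one, and each coordinate is within $\sigma<1/m$ of $1/m$. Since $(1+m\sigma)/(1-m\sigma)=e^\varepsilon$, the bracket lies in $\mathcal P_\varepsilon\subseteq\mathcal P$. As $\lambda<1$, convexity shows that $\hat x$ is private.

Finally, $z_\theta=x_\theta$ unless $\theta\in B_e$ for some bad edge $e$, and mixing with $o$ costs at most $\lambda$. ∎

*Proof of Theorem 1.* The mechanism's rule is $\mathbb E\hat x$. It is $\mathcal P$-private by Lemma 3 and convexity. By Lemmas 2 and 3, its payoff is at least $V-5\tau/\sigma-\tau\ge V-\delta$. The prior enters only through the ratios used in $\mathrm{Draw}(\cdot,0)$, so the constant $c$ is irrelevant.

A call to $\mathrm{Draw}(\cdot,t+1)$ makes at most two calls to $\mathrm{Draw}(\cdot,t)$ and four to $\mathrm{State}(\cdot,t)$. A call to $\mathrm{State}(\cdot,t+1)$ makes at most three calls at level $t$. So any call at level $t$ generates at most $7^t$ calls in total. Each needs $D^{O(r)}$ work of its own.

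To compute $\hat x_\theta$, it suffices to know $\bar x$ on $B(\theta,r+1)$. The total work is thus $D^{O(r)}T7^T=D^{O(r^4)}$. Searching the stored values at most squares this bound. Finally, $r=O(m/(\hat\varepsilon\delta))$. ∎

### Proof of Theorem 2

*Proof of Lemma 4.* On rules, the first sum in (4) equals $1-U(x)$. Call the remaining term the penalty.

(i) Privacy gives $e^{-\varepsilon d(v,\theta)}x_\theta(a)\le x_v(a)$, so $F_v(x)^k\le D^{R+1}$. Also $\sum_v\mu_0(B(v,R+R'))\le D^{R+R'+1}$. By the choice of $k$, the penalty is at most $\tau$.

(ii) Let $S:=\{v:M_v(x)>e^\tau\}$, and put

$$\phi(\theta):=\min\big\{1,(d(\theta,S)-R)_+/R'\big\},\qquad z_\theta:=\phi(\theta)x_\theta+(1-\phi(\theta))o.$$

The rules $z$ and $x$ agree outside $\bigcup_{v\in S}B(v,R+R')$. Since $F_v\ge M_v>e^\tau$ on $S$, the prior mass of this union is at most the penalty. Hence $U(z)\ge1-\Phi(x)$.

If $v\in S$, then $z=o$ on $B(v,R)$, so $M_v(z)=1$. If $v\notin S$, we use $|\phi(\theta)-\phi(v)|\le\tau$ on $B(v,R)$ and $\tau\le1/10$ to get

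$$M_v(z)\le(\phi(v)+\tau)e^\tau+(1-\phi(v)+\tau)\le(1+2\tau)e^\tau\le1+4\tau.$$

Define

$$E_v(a):=\max\Big\{e^{-\varepsilon R},\ \max_{\theta\in\Theta}e^{-\varepsilon d(v,\theta)}z_\theta(a)\Big\},\qquad Z_v:=\sum_aE_v(a).$$

Across an edge, $E_v(a)$ changes by a factor of at most $e^\varepsilon$. States outside $B(v,R)$ do not affect it. Since $E_v\ge z_v$ and $me^{-\varepsilon R}\le\tau$, we have $1\le Z_v\le1+5\tau$. With $\lambda:=\delta/2=5\tau/(1-e^{-\varepsilon})$, set

$$\hat x_v:=(1-\lambda)E_v+\big(1-(1-\lambda)Z_v\big)o.$$

The coefficient of $o$ lies in $[\lambda-5\tau,\lambda]=[e^{-\varepsilon}\lambda,\lambda]$. Thus $\hat x$ is a rule, and both summands change by a factor of at most $e^\varepsilon$ across an edge. So $\hat x$ is $\varepsilon$-private. Finally, $\hat x\ge(1-\lambda)z$ gives $U(\hat x)\ge U(z)-\lambda$. The radius of dependence follows from the formulas. ∎

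*Proof of Lemma 5.* Let $i,j$ range over pairs $(\theta,a)$.

*Step 1: properties of $\Phi$.* On the positive orthant, $\Phi$ is smooth and convex, with nonnegative partial derivatives. Euler's identity gives

$$W:=\sum_\theta w_\theta=\langle\nabla\Phi,x\rangle\le k\Phi.$$

For $\theta\in B(v,R)$,

$$\partial_{\theta,a}F_v^k=k\,e^{-k\varepsilon d(v,\theta)}\big(F_v\,x_\theta(a)/N_{v,a}\big)^{k-1}.$$

So if every coordinate of $x$ changes by a factor in $[e^{-s},e^s]$, every partial derivative of $\Phi$ changes by a factor in $[e^{-3ks},e^{3ks}]$. Apply this to the change $x_i\mapsto x_i\exp(s\operatorname{sign}\partial_i\partial_j\Phi(x))$ and differentiate at $s=0$. This gives

$$\sum_ix_i|\partial_i\partial_j\Phi|\le3k\,\partial_j\Phi\qquad\text{for every }j. \tag{7}$$

*Step 2: the iterates.* Each $\xi_\theta$ sums to zero, and $0\le\bar h_\theta\le1$. If $x_i\ge\gamma/(3m)$, then

$$x_i^+\ge(1-3\alpha)x_i+\alpha\gamma/m\ge\gamma/(3m).$$

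So all iterates are rules with this lower bound, and $-3\le\xi_i/x_i\le4$. Along the segment from $x$ to $x^+$, coordinates change by factors in $[e^{-4\alpha},e^{4\alpha}]$. By Step 1, partial derivatives change by factors within $24\alpha k\le1$ of one.

*Step 3: descent.* Write $\mathbb E_\theta$ for the average over $a\sim x_\theta$, so that $\mathbb E_\theta q_\theta=1$. Define

$$\mathcal E:=\sum_\theta w_\theta\,\mathbb E_\theta[(q_\theta-1)(h_\theta-1)],\qquad \mathcal J:=\sum_\theta w_\theta\,\mathbb E_\theta|q_\theta-1|,\qquad\mathcal M:=\sum_i|\xi_i|\,\partial_i\Phi.$$

Note that $(q-1)(h-1)=\min\{(q-1)^2,|q-1|\}\ge0$ for $q\ge0$ and $h=\min\{q,2\}$. By convexity and $\Phi(o)\le2$ (Lemma 4(i)),

$$\langle\nabla\Phi,\xi\rangle=-\mathcal E+\gamma\langle\nabla\Phi,o-x\rangle\le-\mathcal E+\gamma(2-\Phi(x)).$$

Also $\mathcal M\le4W\le4k\Phi(x)$. Step 2 and $96\alpha k^2\le\gamma/2$ now give

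$$\Phi(x^+)\le\Phi(x)+\alpha\langle\nabla\Phi,\xi\rangle+24\alpha^2k\mathcal M\le\Phi(x)-\alpha\mathcal E+\alpha\gamma\big(2-\Phi(x)/2\big).$$

By induction, $\Phi\le4$ and $W\le4k$ at all iterates. Write $\operatorname{avg}$ for the average over $t<T$. Summing the last display yields $\operatorname{avg}\mathcal E\le2/(\alpha T)+2\gamma\le4\gamma$. Since $|q-1|\le\sqrt\gamma+(q-1)(h-1)/\sqrt\gamma$,

$$\operatorname{avg}\mathcal J\le8k\sqrt\gamma. \tag{8}$$

*Step 4: the weights $w_\theta$ move little.* We have $0\le1-\bar h_\theta\le\mathbb E_\theta|q_\theta-1|$ and $q|h-1|\le2|q-1|$. Convexity gives $\langle\nabla\Phi,o\rangle\le W+2$. Hence $\mathcal M\le3\mathcal J+\gamma(2W+2)$, and

$$\operatorname{avg}\mathcal M\le34k\sqrt\gamma. \tag{9}$$

Differentiate $w_\theta$ along the segment from $x$ to $x^+$. By (7) and Step 2,

$$\sum_\theta|w_\theta^+-w_\theta|\le(1+3k)\int_0^\alpha\sum_j|\xi_j|\,\partial_j\Phi(x+s\xi)\,ds\le8\alpha k\mathcal M. \tag{10}$$

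*Step 5: comparison with $x^*$.* Let $H_\theta:=-\sum_ax_\theta^*(a)\ln x_\theta(a)$. By Step 2, $0\le H_\theta\le\ell:=\ln(3m/\gamma)$. From (5), the inequality $\ln(1+z)\ge z-z^2$, and $9\alpha\le\gamma$,

$$H_\theta^+-H_\theta\le-\alpha\big(\bar h_\theta-\langle h_\theta,x_\theta^*\rangle-2\gamma\big).$$

Using $h\le q$, the bound on $1-\bar h_\theta$, and convexity,

$$\sum_\theta w_\theta\big(\bar h_\theta-\langle h_\theta,x_\theta^*\rangle\big)\ge\langle\nabla\Phi,x-x^*\rangle-\mathcal J\ge\Phi(x)-\Phi(x^*)-\mathcal J.$$

Let $\Gamma:=\sum_\theta w_\theta H_\theta\in[0,4k\ell]$. The last two displays and (10) give

$$\Gamma^+-\Gamma\le-\alpha\big(\Phi(x)-\Phi(x^*)-\mathcal J-8k\gamma\big)+8\alpha k\ell\mathcal M.$$

Sum over $t<T$, and apply (8), (9) and convexity:

$$\Phi(\bar x)-\Phi(x^*)\le4k\ell\gamma+8k\sqrt\gamma+8k\gamma+272k^2\ell\sqrt\gamma\le300k^2\ell\sqrt\gamma.$$

Since $\ell\le4\gamma^{-1/4}\ln(3m)$, the choice of $\gamma$ makes this at most $\tau$. ∎

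*Proof of Theorem 2.* Let $x^*$ be an optimal $\varepsilon$-private rule. Lemmas 4(i) and 5 give $\Phi(\bar x)\le1-V+2\tau$. Lemma 4(ii) then gives an $\varepsilon$-private rule with payoff at least $V-2\tau-\delta/2\ge V-\delta$.

One update (5) at $\theta$ uses the current rule on $B(\theta,2R)$, the payoff at $\theta$, and the prior on $B(\theta,2R+R')$. It is unchanged if the prior is rescaled. Hence $\hat x_\theta$ can be computed by performing the updates on shrinking balls around $\theta$, of radius $O(RT+R')$. Each of $R$, $R'$ and $T$ is bounded by a fixed power of $\ln(Dm)/(\hat\varepsilon\delta)$. This gives the stated radius and running time. ∎

### Proof of Corollary 1

We use the exponential weights bound (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). For any $\ell_1,\dots,\ell_N\in[0,1]^n$, the distributions $p_t(i)\propto\exp\big(-\sqrt{8\ln n/N}\sum_{s<t}\ell_s(i)\big)$ satisfy

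$$\sum_t\langle p_t,\ell_t\rangle\le\min_i\sum_t\ell_t(i)+\sqrt{(N/2)\ln n}.$$

Let $\Lambda:=2/\delta$, $\delta':=\delta/(4\Lambda+2)$ and $N:=\lceil m\ln m/\delta'^2\rceil$. For each of the $m^m$ maps $\psi:A\to A$, define

$$f_\psi(\theta,a):=\frac{u_S(\theta,a)+\Lambda\big(1+u(\theta,a)-u(\theta,\psi(a))\big)}{2\Lambda+1}\in[0,1].$$

Let $U_\psi(x)$ be its expectation under a rule $x$. Then

$$(2\Lambda+1)\min_\psi U_\psi(x)=U_S(x)+\Lambda-\Lambda\operatorname{Reg}(x).$$

In round $t$, take the mechanism of Theorem 1 for the payoff $\sum_\psi p_t(\psi)f_\psi$ and tolerance $\delta'$, and call its rule $x^t$. Draw $\theta_t\sim\mu_0$, run this mechanism to get $a_t$, and set $\ell_t(\psi):=f_\psi(\theta_t,a_t)$. After $N$ rounds, choose $t$ uniformly and run the $t$-th mechanism on the true database with fresh randomness.

The $N$ rounds do not use the true database. So the resulting rule is $x=\mathbb E[N^{-1}\sum_tx^t]$, which is $\mathcal P$-private. Let $x^*$ attain $V_S$. For every $\psi$,

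$$U_\psi(x)=\mathbb E\frac1N\sum_t\ell_t(\psi)\ge\mathbb E\frac1N\sum_t\sum_{\psi'}p_t(\psi')U_{\psi'}(x^t)-\delta'\ge\min_{\psi'}U_{\psi'}(x^*)-2\delta'.$$

Hence $U_S(x)-\Lambda\operatorname{Reg}(x)\ge V_S-\delta$. It follows that $U_S(x)\ge V_S-\delta$ and $\operatorname{Reg}(x)\le(1+\delta)/\Lambda\le\delta$. The factors $N$ and $m^m$ are absorbed in the stated time bound. ∎

### Proof of Proposition 1

We use Lemmas 1 and 3 of Xu and Zhao (2025). They state that an $\varepsilon$-private signal is undominated if and only if, for almost every posterior $\mu$, the edges across which $\mu/\mu_0$ changes by exactly $e^{\pm\varepsilon}$ contain a spanning tree.

Fix an action $a$ that is used with positive probability, and let $f(\theta):=\varepsilon^{-1}\ln x_\theta(a)$. This function is finite and changes by at most one across an edge. Jointly with $a$, the variable $\varepsilon^{-1}\ln(\zeta x_\theta(a))$ has density $\varepsilon e^{\varepsilon z}$ on $z\le f(\theta)$.

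Let $f_s(\theta)$ be the unique element of $s-\chi(\theta)+2\mathbb Z$ in $(f(\theta)-2,f(\theta)]$. Summing a geometric series, the density of $(a,s)$ at $\theta$ is

$$\frac{\varepsilon\,e^{\varepsilon f_s(\theta)}}{1-e^{-2\varepsilon}}.$$

For neighbors $\theta$ and $\theta'$, the difference $f_s(\theta)-f_s(\theta')$ is an odd integer of absolute value less than $3$, so it equals $\pm1$. The likelihood ratio across every edge is therefore $e^{\pm\varepsilon}$. Hence the signal is $\varepsilon$-private and undominated. Discarding $s$ recovers $x$. ∎

### Proof of Theorem 3

Let $n:=K/2$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ in $\{0,1\}^n$ has at most $2^ne^{-n/8}$ points. A greedy choice therefore gives a set $\mathcal C\subseteq\{0,1\}^n$ with pairwise distances above $n/4$ and $|\mathcal C|\ge e^{n/8}$. Since $\rho\le n/50$,

$$\binom n\rho\le(50e)^{n/50}\le|\mathcal C|.$$

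For each $w\in\mathcal C$, draw $z_w\in\{0,1\}^n$ and $a_w\in A$ uniformly and independently. Put $s_w:=(w,z_w)$. Let $\mu_0$ be uniform on these states. Let $u(s_w,a_w)=1$, and let all other payoffs be zero.

*The optimum is high.* Consider the rule

$$x_\theta(a)\propto\exp\Big(\frac\varepsilon2\max\big(\{0\}\cup\{n/8-d(\theta,s_w):a_w=a\}\big)\Big).$$

Its numerator and denominator each change by a factor of at most $e^{\varepsilon/2}$ across an edge, so it is $\varepsilon$-private. At $s_w$, it selects $a_w$ with probability at least $1-me^{-\varepsilon n/16}\ge1-\delta$. Thus $V\ge1-\delta$. The payoff $\bar U$ of a $\delta$-optimal mechanism, averaged over the random problem, is therefore at least $1-2\delta$.

*The correct action is hard to find.* Suppose the mechanism makes at most $\frac1{2m}\binom n\rho$ queries. Choose $w\in\mathcal C$ uniformly, and run the mechanism at $\theta':=(w,z_w\oplus\nu)$, where $\nu$ is a uniform vector with $\rho$ ones. Condition on $\theta'$ and on $(z_{w'},a_{w'})$ for all $w'\ne w$. Then $\nu$ and $a_w$ remain uniform and independent.

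Compare this run with a modified run that uses the same randomness. In the modified run, every state with first half $w$ is reported to have zero prior and zero payoff, and the run stops if a sample has first half $w$. The modified run is independent of $(\nu,a_w)$, so it outputs $a_w$ with probability at most $1/m$. Each of its queries or samples hits $s_w$ with probability at most $1/\binom n\rho$, and the two runs agree until a hit occurs. Hence the actual run outputs $a_w$ with probability

$$P\le\frac1m+\frac1{2m}=\frac3{2m}\le\frac34.$$

Since $d(\theta',s_w)=\rho$, privacy gives $\bar U\le e^{\varepsilon\rho}P$ and $1-\bar U\ge e^{-\varepsilon\rho}(1-P)$. By the definition of $\rho$, either $e^{\varepsilon\rho}\le m/9$ or $e^{\varepsilon\rho}\le1/(9\delta)$. In the first case $\bar U\le1/6$. In the second case $1-\bar U\ge9\delta/4$. Both contradict $\bar U\ge1-2\delta\ge1/2$. ∎
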